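# The Largest Possible Gain over the Intersection–Union Test

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor can use the exact intersection–union test (IUT) to refute the claim that some rule in a menu meets a coverage and risk contract. Cieślak and Czyżewski (2026) found menus on which the IUT needs $k/\gamma^2$ samples at risk gap $\gamma$, although $\sqrt k/\gamma^2$ suffice. We determine how far this separation can be pushed.

Take any score distribution, a constant-risk reference, and any menu whose rules clear the coverage floor by $\gamma$. If some valid audit has error probabilities $\delta$ with $N$ samples at gap $c\gamma$, then the IUT succeeds at gap $\gamma$ with $O(\gamma N^2/\log(1/\delta))$ samples. Every pair of costs allowed by this ceiling and the trivial bounds occurs, up to constants. At a given optimal cost, the known separation can therefore be enlarged by a factor of order $1/\gamma$, and by no more.

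The ceiling comes from a lower bound for arbitrary classes of sets. If the expected uniform deviation exceeds $\varepsilon$ at sample size $n\gtrsim\varepsilon^{-2}$, identity testing at distance $c\varepsilon$ needs $\Omega(\sqrt{n\log(1/\delta)/\varepsilon})$ samples. This is optimal, and improves the general $\Omega(\sqrt n)$ bound of Bun, Desai and Ferreira Pinto. We also construct menus with identical $t$-wise overlaps whose audit costs differ by an unbounded factor.

## 1 Introduction

Suppose a vendor promises that its classifier has a setting that answers most inputs at a low error rate. To refute the promise, an auditor must exclude every setting on the vendor's menu. The IUT does this by testing each rule separately. It is valid without a multiplicity correction, but it cannot reject while any rule looks feasible by chance.

Cieślak and Czyżewski (2026) showed that this restriction can be expensive. On their sign families the best valid audit needs $N\asymp\sqrt k/\gamma^2$ samples, while the IUT needs $k/\gamma^2\asymp\gamma^2N^2$. Their sharp comparison relies on the product structure of these families. We ask how much the IUT can lose on an arbitrary menu.

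**The answer in one formula.** At a constant-risk reference and fixed error probabilities,

$$
\frac1{\gamma^2}\ \lesssim\ N(\gamma)\ \le\ N_{\rm IUT}(\gamma)\ \lesssim\ \gamma\,N(c\gamma)^2, \tag{1}
$$

and every pair of costs in this range occurs. For example, a menu that is as cheap to audit as a single rule can cost the IUT $\gamma^{-3}$ samples, but not more.

**Contributions.** Table 1 compares (1) with earlier results.

1. *A lower bound for every menu* (Section 3). We prove the last inequality in (1), with its sharp dependence on $\delta$. The competing audit may know the reference law. No bound on VC dimension or entropy is assumed.
2. *An optimal relation between testing and uniform convergence* (Section 3). The underlying theorem holds for any countable class of sets under any law.
3. *Matching examples* (Section 4). One construction realizes the whole range in (1).
4. *Matched overlaps* (Section 5). Two menus of $J$ rules can agree on all $t$-wise membership laws while their costs differ by a factor of order $\log J$.

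**Table 1.** The cost of controlling every rule, in terms of the optimal testing cost $N$. Error probabilities are fixed, and constants in sample sizes and gaps are suppressed.

| Scope | Cost | Source |
|---|---|---|
| IUT, sign families | $\Theta(\gamma^2N^2)$ | Cieślak and Czyżewski (2026) |
| Uniform convergence, every class | $O(N^2+\gamma^{-2})$ | Bun et al. (2026) |
| Uniform convergence, every class | $O(\gamma N^2+\gamma^{-2})$ | Theorem 2 |
| IUT, worst menu | $\Theta(\gamma N^2)$ | Theorems 1 and 3 |

**Positioning.** The earlier general bound replaces the population by an empirical distribution on about $n$ points. Repeated observations expose this replacement after $\sqrt n$ draws. To go further, we alter only an $O(\gamma)$ fraction of the mass. The altered points must be chosen after looking at the sample, so they are neither independent nor distributed like the population. The main work is to hide both defects.

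## 2 The audit model

Observations are i.i.d. pairs $(S,L)$ of a score and a binary loss. A *menu* $\mathcal A$ is a nonempty countable family of measurable sets of scores. Fix $p,\kappa\in(0,1)$, let $0<\gamma\le p/2$, and put $\alpha=p-\gamma$. A law $Q$ is *feasible at gap $\gamma$* if some $A\in\mathcal A$ satisfies

$$
Q(S\in A)\ge\kappa,\qquad Q(L=1\mid S\in A)\le\alpha .
$$

The null consists of all feasible laws. The reference is $P_0=\mu\otimes\mathrm{Bern}(p)$, where $\mu$ is any score law.

Let $0<\delta\le1/4$ and $\ell=\log(1/\delta)$. We write $N(\gamma)$ for the least sample size of a test that rejects with probability at most $\delta$ under every feasible law, and at least $1-\delta$ under $P_0$.

**The IUT and plug-in audits.** Let $T_A$ and $E_A$ count the observations and the errors accepted by $A$. The exact IUT rejects if, for every $A$, either the Clopper–Pearson upper bound on coverage is below $\kappa$ or the lower bound on risk is above $\alpha$. Each bound uses error $\delta/2$.

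An audit is *empirical-feasibility consistent* (EFC) if it never rejects when some rule has $T_A\ge\kappa n$ and $E_A\le\alpha T_A$. Restricting the definition of $N$ to these procedures gives $N_{\rm IUT}$ and $N_{\rm EFC}$. The IUT is valid and EFC (Cieślak and Czyżewski, 2026, Section 2), so $N\le N_{\rm EFC}\le N_{\rm IUT}$.

**Uniform deviation.** With $\mu_n$ the empirical law of $n$ draws from $\mu$, define

$$
\Delta_n=\mathbb E\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)| .
$$

Constants in statements about audits depend only on $(p,\kappa)$ unless noted. Constants in statements about identity testing are absolute.

## 3 The quadratic ceiling

**Theorem 1 (Ceiling for every menu).** *There are $c_0\in(0,1)$ and $C>0$ such that the following holds whenever $\mu(A)\ge\kappa+\gamma$ for all $A\in\mathcal A$. At gap $\gamma$, the exact IUT has power at least $1-\delta$ for every $n\ge C\gamma N(c_0\gamma)^2/\ell$. In particular,*

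$$
N(c_0\gamma)\ \ge\ \sqrt{\frac{N_{\rm IUT}(\gamma)\,\log(1/\delta)}{C\gamma}} .
$$

If only $\mu(A)\ge\kappa>\gamma$ is assumed, the same proof applies with the floor lowered to $\kappa-\gamma$ in the definition of $N(c_0\gamma)$.

Theorem 1 follows from a result about unlabeled data. Put $K=1088e^{13}$ and

$$
\mathcal V_\tau=\{\nu:\ \mathrm{TV}(\nu,\mu)\le K\tau,\ \ |\nu(A)-\mu(A)|\ge\tau\text{ for some }A\in\mathcal A\}.
$$

**Theorem 2 (Testing forces uniform convergence).** *There is an absolute constant $C_0$ with the following property. Suppose a test with $s$ observations distinguishes $\mu$ from every law in $\mathcal V_\tau$, with both error probabilities at most $e^{-\Lambda}$, where $\Lambda\ge32$. Then*

$$
\Delta_n\le C_0\tau\qquad\text{for all }n\ge C_0\Big(\frac{\tau s^2}{\Lambda}+\frac1{\tau^2}\Big).
$$

**Corollary 1.** *Suppose $\Delta_n>\varepsilon$ and $n\ge C/\varepsilon^2$. Every test of $\mu$ against $\{\nu:\sup_A|\nu(A)-\mu(A)|\ge c\varepsilon\}$ with both errors at most $\delta$ uses at least $c\sqrt{n\log(1/\delta)/\varepsilon}$ observations.*

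*Proof idea.* Uniform convergence can fail in two ways. First, the menu may contain many well-separated rules. Any such family supports a sub-Gaussian prior, which is hard to detect. A successful test therefore bounds the entropy at all scales above $\tau$, and chaining controls those scales.

Second, two nearly equal rules may disagree on many sample points. We plant those points among fresh draws from $\mu$, and reveal a prefix of the resulting sequence. Given a suitable prefix, the next block is nearly i.i.d. A randomized map then restores the marginal $\mu$ while keeping a constant fraction of the planted mass. This produces a law in $\mathcal V_\tau$ that is hard to detect. Appendices B and C give the proofs.

**Interpreting the ceiling.** If a fixed class can be tested with $O(\tau^{-2})$ samples at every distance $\tau$, Theorem 2 gives $\Delta_n=O(n^{-1/3})$. The earlier bound gives $O(n^{-1/4})$.

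The improvement needs the rules to be sets. Consider the real-valued functions $\varepsilon\mathbf 1_T$, for $T\subseteq[B]$, under the uniform law. Their uniform deviation has order $\varepsilon$ until $n\asymp B$. Yet $O(\sqrt B)$ samples suffice for testing at distance $c\varepsilon$.

## 4 Every gap below the ceiling occurs

**Theorem 3 (The attainable costs).** *There is $\gamma_0>0$ such that, whenever $\gamma\le\gamma_0$ and*

$$
\ell/\gamma^2\le x\le y\le\gamma x^2/\ell,
$$

*some score law and finite menu satisfy the hypothesis of Theorem 1 and have*

$$
N(\gamma)\asymp N(c_0\gamma)\asymp x,\qquad N_{\rm EFC}(\gamma)\asymp N_{\rm IUT}(\gamma)\asymp y .
$$

*Mechanism.* Divide a region of mass $\Theta(\gamma)$ into $B$ cells, and let the vendor accept any subset of them. Until there are about $B/\gamma$ observations, few cells contain both an error and a correct answer. The vendor then appears to meet the contract by accepting only the error-free cells.

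True feasibility requires a change of constant size in the conditional law on that region. Such a change can be detected from $O(\sqrt{B\ell}+\ell)$ observations there. A second region, carrying independent rules, raises the testing cost to the desired value $x$ (Appendix D.1).

The small region also shows that Corollary 1 is optimal. Give it mass $4\varepsilon$, take $B\ge\max\{\ell,C/\varepsilon\}$, and let $n=\lfloor B/(8\varepsilon)\rfloor$. Its empty cells have expected mass at least $2\varepsilon$, so $\Delta_n>\varepsilon$. Testing the region's mass and conditional law to constant relative accuracy takes $O(\sqrt{B\ell}/\varepsilon)=O(\sqrt{n\ell/\varepsilon})$ observations.

## 5 Can overlaps predict the cost?

The sign families of Cieślak and Czyżewski have identical single-rule experiments, but their pairwise overlaps reveal their costs. Their remark on pairwise matching notes that a separation with matched pairs would need a different construction. We give one for overlaps of any fixed order.

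**Theorem 4 (Matched overlaps, different costs).** *Fix $t\ge2$ and $\gamma\le\gamma_0$. For every $J$ there are two menus $(A_j)_{j\le J}$ and $(A'_j)_{j\le J}$, under the uniform score law on $[0,1]$, with the following properties. Both satisfy the hypothesis of Theorem 1. For any $t$ indices, the joint law of the membership indicators is the same in the two menus. The first menu has $N_{\rm IUT}(\gamma)\le C\ell/\gamma^2$, and the second has $N(\gamma)\ge c'\log J$, where $c'>0$ does not depend on $J$.*

The IUT needs only $O((\log J+\ell)/\gamma^2)$ samples for any such menu. Thus the ratio has the largest possible order in $J$. In the second menu, each rule includes a set of tiny reference mass onto which a feasible law can move many correct answers. These sets barely affect low-order overlaps, and their effect can be cancelled exactly (Appendix D.2).

## 6 Related work and limitations

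The audit problem, the EFC class and the sign-family separation are due to Cieślak and Czyżewski (2026). The closest general lower bound is Theorem 1.4 of Bun, Desai and Ferreira Pinto (2026). It gives $\Omega(\sqrt n)$ for identity testing at distance $\varepsilon$ when the Rademacher complexity exceeds $4\varepsilon$ and $n\ge C/\varepsilon^2$. It parallels a bound of Gollakota, Klivans and Kothari (2023) for testable learning. Rademacher complexity and $\Delta_n$ agree up to constants and an additive $O(n^{-1/2})$. Corollary 1 therefore gains a factor $\varepsilon^{-1/2}$ at fixed confidence, with a larger absolute constant in place of 4. Addario-Berry et al. (2010) give entropy lower bounds for a related Gaussian testing problem.

Several proof devices are borrowed. Mixture second moments go back to Ingster (1987). Deriving sub-Gaussian tails from the maximum of a Gaussian sum is familiar for lattices (Banaszczyk, 1993). Our second-moment calculation for a planted set resembles that of Mossel et al. (2022). Conditioning on a prefix to reduce dependence is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The urn comparison follows Diaconis and Freedman (1980). Placing a hard instance on a region of small mass is standard in learning theory (Ehrenfeucht et al., 1989).

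**Limitations.** The audit results concern constant-risk references and rules that meet the coverage floor. Theorem 2 has neither restriction. Theorem 1 compares gaps that differ by a constant factor, and its constants are too large for practical sample budgeting. The menus in Theorems 3 and 4 depend on $\gamma$, and Theorem 4 holds $\gamma$ fixed as $J$ grows.

## A Roadmap and auxiliary bounds

Appendix B proves Theorem 2, Appendix C proves Corollary 1 and Theorem 1, and Appendix D gives the constructions. We use standard symmetrization and concentration inequalities (Boucheron, Lugosi and Massart, 2013).

Let $Q=(1+h)P$ be a random law, and let $h'$ be an independent copy of $h$. Expanding the squared likelihood ratio gives

$$
1+\chi^2(\mathbb EQ^n\Vert P^n)=\mathbb E\big(1+\langle h,h'\rangle_{L^2(P)}\big)^n. \tag{2}
$$

We also use $\mathrm{KL}\le\log(1+\chi^2)$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

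**Lemma 1.** *(i) If some rule has $\mu(A)\ge\kappa$, then $N(\gamma)\ge c_1\ell/\gamma^2$, where $c_1=p(1-p)/4$.*

*(ii) Suppose the laws $(1+h_j)P_0$, $j\le J$, are feasible, and the $h_j$ are orthogonal with $\|h_j\|^2\le v$. Then $N(\gamma)\ge\log(1+J)/\log(1+v)$.*

*Proof.* (i) The law $Q=\mu\otimes\mathrm{Bern}(p-\gamma)$ is feasible, and $\mathrm{KL}(Q\Vert P_0)\le\gamma^2/(p(1-p))$. Data processing requires
$$n\,\mathrm{KL}(Q\Vert P_0)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac\ell4 .$$

(ii) By (2), the uniform mixture has $\chi^2\le((1+v)^n-1)/J$. A successful audit requires total variation at least $1/2$, hence $\chi^2\ge1$. ∎

**Lemma 2.** *Suppose all rules have $\mu(A)\ge\kappa$. If $\Delta_n\le\kappa\gamma/32$ and $n\ge C\ell/\gamma^2$, the IUT has power at least $1-\delta$.*

*Proof.* Let $\zeta_i$ be independent uniform signs. Symmetrization of the losses, contraction and desymmetrization give

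$$
\mathbb E\sup_A\frac{|E_A-pT_A|}n\le\mathbb E\sup_A\Big|\frac1n\sum_i\zeta_i\mathbf 1_A(S_i)\Big|\le2\Delta_n+\frac1{\sqrt n}.
$$

By bounded differences, with probability at least $1-\delta$ both $\sup_A|E_A-pT_A|/n$ and $\sup_A|T_A/n-\mu(A)|$ are at most $\kappa\gamma/8$. Every rule then has $T_A\ge\kappa n/2$ and $E_A/T_A\ge p-\gamma/4$. By Hoeffding's inequality, its Clopper–Pearson lower bound is at least

$$
\frac{E_A}{T_A}-\sqrt{\frac{\log(2/\delta)}{2T_A}}\ \ge\ p-\frac\gamma2\ >\ \alpha. \qquad∎
$$

The next lemma lets us work with a sample that is only approximately i.i.d. from an alternative.

**Lemma 3.** *Let $\psi\in[0,1]$ satisfy $\mathbb E_{\mu^s}\psi\le e^{-\Lambda}$ and $\mathbb E_{\nu^s}(1-\psi)\le e^{-\Lambda}$ for all $\nu\in\mathcal V_\tau$. Let $Y$ be a random $s$-tuple, $\mathcal G$ a $\sigma$-field, and $\nu$ a $\mathcal G$-measurable random law. Put*

$$
D_0=\mathrm{KL}(\mathrm{Law}(Y)\Vert\mu^s),\qquad D_1=\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid\mathcal G)\Vert\nu^s).
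$$

*Then $\Lambda\Pr(\nu\in\mathcal V_\tau)\le D_0+D_1+2$.*

*Proof.* If $0\le f\le1$ and $\mathbb E_Pf\le e^{-\Lambda}$, the variational inequality for relative entropy gives, for any law $R$,

$$
\Lambda\mathbb E_Rf\le\mathrm{KL}(R\Vert P)+\log\mathbb E_Pe^{\Lambda f}\le\mathrm{KL}(R\Vert P)+\log2 .
$$

Apply this to $\psi$ with $P=\mu^s$. On the event $\{\nu\in\mathcal V_\tau\}$, apply it conditionally on $\mathcal G$ to $1-\psi$ with $P=\nu^s$. Take expectations and add the two bounds. ∎

## B Proof of Theorem 2

### B.1 Reductions

We take $C_0>208K$. We may assume $K\tau<1$, since otherwise the conclusion is trivial.

By monotone convergence it suffices to treat finite subclasses of $\mathcal A$. A finite subclass partitions the score space into finitely many atoms, and we discard those of mass zero. Any law on the remaining atoms lifts to the original space by using $\mu$ within each atom. This preserves total variation from $\mu$ and the probabilities of the sets in the subclass. The given test therefore induces a test on atom labels.

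We may thus assume that the space is finite and $\mu$ is positive. Complementing a set changes neither $\Delta_n$ nor $\mathcal V_\tau$, so we also assume $\mu(A)\le1/2$ for every $A$. If all sets are empty, there is nothing to prove.

Otherwise choose a point $x$ of some $A$. Then $\nu=(1-2\tau)\mu+2\tau\delta_x$ belongs to $\mathcal V_\tau$. Lemma 3 with $Y\sim\mu^s$ gives $\Lambda\le4\tau s+2$, and hence $\Lambda\le8\tau s$. Every $n$ allowed by the theorem therefore satisfies

$$
n\ge4s,\qquad n\ge\tau^{-2},\qquad \tau s^2/n\le\Lambda/C_0. \tag{3}
$$

Fix such an $n$, and write $d(A,A')=\mu(A\triangle A')$.

### B.2 Well-separated rules

**Proposition 1.** *Let $r\ge8\tau$. If the pairwise distances in $\mathcal B\subseteq\mathcal A$ lie in $[r,4r]$, then*

$$
\log|\mathcal B|\le2+\frac{2^{14}s^2\tau^4}{\Lambda r^2}.
$$

*Proof.* Put $H=\log|\mathcal B|$ and assume $H\ge2$. Let $f_A=\mathbf 1_A-\mu(A)$, and use the norm of $L^2(\mu)$. We have
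$$\|f_A-f_{A'}\|^2=d(A,A')-(\mu(A)-\mu(A'))^2$$
and $|\mu(A)-\mu(A')|\le\min\{1/2,d(A,A')\}$. Distinct members of $\mathcal B$ therefore satisfy

$$
r/2\le\|f_A-f_{A'}\|^2\le4r .
$$

*The prior.* Put $\theta=H/(8r)$, and let $g_*$ maximize

$$
Z(g)=\sum_{A\in\mathcal B}e^{-\theta\|f_A-g\|^2}
$$

over the finite-dimensional space $L^2(\mu)$. Evaluating at any $f_A$ gives $Z(g_*)\ge e^{H/2}\ge2$. The probability weights $\pi(A)=e^{-\theta\|f_A-g_*\|^2}/Z(g_*)$ are therefore at most $1/2$. Expanding the inequality $Z(g_*+u/(2\theta))\le Z(g_*)$ gives

$$
\mathbb E_{A\sim\pi}e^{\langle u,f_A-g_*\rangle}\le e^{\|u\|^2/(4\theta)}\qquad\text{for every }u. \tag{4}
$$

Draw $A,A'$ independently from $\pi$, and set

$$
\lambda=4\tau/r,\qquad h=\lambda(f_A-f_{A'}),\qquad\nu=(1+h)\mu .
$$

The function $h$ has mean zero and $|h|\le2\lambda\le1$, so $\nu$ is a probability law. Also $\mathrm{TV}(\nu,\mu)\le4r\lambda=16\tau$. With probability at least $1/2$ we have $A\ne A'$, and then

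$$
(\nu-\mu)(A)-(\nu-\mu)(A')=\lambda\|f_A-f_{A'}\|^2\ge2\tau .
$$

Thus $\Pr(\nu\in\mathcal V_\tau)\ge1/2$.

*Indistinguishability.* By (4), $\mathbb Ee^{\langle u,h\rangle}\le e^{\lambda^2\|u\|^2/(2\theta)}$. An independent copy $h'$ has $\|h'\|^2\le4r\lambda^2$. Given $\nu$, draw $Y\sim\nu^s$. Then $D_1=0$, and (2) gives

$$
D_0\le\log\mathbb Ee^{s\langle h,h'\rangle}\le\frac{2rs^2\lambda^4}{\theta}=\frac{2^{12}s^2\tau^4}{r^2H}.
$$

Lemma 3 gives $D_0\ge\Lambda/2-2\ge\Lambda/4$. Combining the two bounds proves the claim. ∎

### B.3 Nearly equal rules

Define

$$
M_n=\max\{\mu_n(A\setminus A'):\ A,A'\in\mathcal A,\ d(A,A')\le16\tau\}.
$$

**Proposition 2.** *Under (3), $\mathbb EM_n\le K\tau$.*

*Proof.* Put $m=\lceil K\tau n/4\rceil$ and $w=m/n$. Then $K\tau/4\le w\le K\tau/2<1/2$.

It suffices to prove $\Pr(M_n\ge w)<1/2$. In that case $M_n$ has a median at most $w$. Efron–Stein bounds its standard deviation by $n^{-1/2}\le\tau$, so $\mathbb EM_n\le w+\tau\le K\tau$. Suppose, for a contradiction, that $\Pr(M_n\ge w)\ge1/2$.

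**Step 1: select points.** Draw an $n$-sample from $\mu$, conditioned on $M_n\ge w$. By a fixed rule, choose a pair $(A,A')$ with $d(A,A')\le16\tau$ and $m$ sample indices whose scores lie in $A\setminus A'$. List these scores in uniformly random order as $X_1,\dots,X_m$.

Let $g_k$ be the density of $X_{1:k}$ with respect to $\mu^k$, and write $(n)_k$ for a falling factorial. There are $(n)_k$ ordered tuples of distinct indices. Given the sample, each is listed first with probability at most $1/(m)_k$. The conditioning costs a factor of at most two. Therefore

$$
g_k\le2\frac{(n)_k}{(m)_k}=2\frac{\binom nk}{\binom mk}\le2(e/w)^k. \tag{5}
$$

**Step 2: mix them with fresh draws.** Choose an independent uniform $m$-subset $T\subseteq[n]$. Form $W_1,\dots,W_n$ by placing $X_1,\dots,X_m$ at the positions in $T$, which we call *planted*. Fill the other positions with fresh draws from $\mu$. The sequence, together with its planted marks, is exchangeable conditionally on $(A,A')$.

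The density of $W$ with respect to $\mu^n$ is $y\mapsto\mathbb E_Tg_m(y_T)$. Let $T'$ be an independent copy of $T$, and let $k=|T\cap T'|$. Integrating out the coordinates outside $T\cap T'$ and using (5) gives

$$
1+\chi^2(\mathrm{Law}(W)\Vert\mu^n)=\mathbb E\int g_k^2\,d\mu^k\le2\,\mathbb E(e/w)^k\le2(1-w+e)^m .
$$

The last step bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963). Hence

$$
\mathrm{KL}(\mathrm{Law}(W)\Vert\mu^n)\le3m. \tag{6}
$$

**Step 3: find a nearly independent block.** For $0\le j<n$, put

$$
q_j=\mathrm{Law}(W_{j+1}\mid W_{1:j}),\qquad I_j=\mathbb E\,\mathrm{KL}(q_j\Vert\mu).
$$

For $i\ge j$, exchangeability gives $\mathbb E[q_i\mid W_{1:j}]=q_j$. It follows that $\mathbb E\,\mathrm{KL}(q_i\Vert q_j)=I_i-I_j$, so $I_j$ is nondecreasing. The chain rule and (6) give $\sum_jI_j\le3m$. Thus

$$
I_j\le6w\qquad\text{for }j\le n/2. \tag{7}
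$$

The interval $[0,n/2]$ contains at least $n/(4s)$ consecutive blocks of length $s$. We can therefore fix $j$ with $j+s\le n/2$ and $I_{j+s}-I_j\le24ws/n$. Another application of the chain rule gives

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_{j+1:j+s}\mid W_{1:j})\Vert q_j^s\big)=\sum_{i=0}^{s-1}(I_{j+i}-I_j)\le\frac{24ws^2}n. \tag{8}
$$

**Step 4: compare the block with a planted population.** Let $\mathcal G$ be generated by $(A,A')$, the prefix $W_{1:j}$, and the multiset of planted scores at positions after $j$. Let $m'$ be the size of this multiset, and put $n'=n-j$. Define

$$
\sigma=\frac1{n'}\sum_{i\in T,\ i>j}\delta_{W_i},\qquad\xi=\Big(1-\frac{m'}{n'}\Big)\mu+\sigma .
$$

The measure $\sigma$ is supported on $A\setminus A'$. Its total mass is at most $2w$ and has expectation $w$. Since $\xi=\mathrm{Law}(W_{j+1}\mid\mathcal G)$, we also have $\mathbb E[\xi\mid W_{1:j}]=q_j$.

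Given $\mathcal G$, the block consists of $s$ draws without replacement from an urn with $m'$ planted balls and $n'-m'$ blanks. Each blank is replaced by a fresh draw from $\mu$. Drawing with replacement would give $\xi^s$.

Record the identity of each planted ball, and record all other balls as blank. For a possible outcome with $k$ planted balls, the likelihood ratio of the two sampling schemes is

$$
\prod_{i=0}^{s-k-1}\frac{1-i/(n'-m')}{1-i/n'}\ \prod_{i=s-k}^{s-1}\frac1{1-i/n'}\ \le\ (1-s/n')^{-k}\ \le\ e^{2ks/n}.
$$

Here we used $n'-s\ge n/2$. The unconditional mean of $k$ is $ws$, so data processing gives

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_{j+1:j+s}\mid\mathcal G)\Vert\xi^s\big)\le\frac{2ws^2}n. \tag{9}
$$

**Step 5: restore the reference marginal.** Both $\xi$ and $q_j$ dominate $(1-2w)\mu$. In particular $q_j$ is positive, and $\mathrm{TV}(\xi,q_j)\le2w$. Set

$$
a(x)=\frac12\min\Big\{1,\frac{\mu(x)}{q_j(x)}\Big\},\qquad\omega=\frac{\mu-aq_j}{1-\int a\,dq_j}.
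$$

Since $aq_j\le\mu/2$, the measure $\omega$ is a probability law and $\omega\le2\mu$.

Consider the channel that keeps $x$ with probability $a(x)$ and otherwise draws from $\omega$. It depends only on the prefix, and it maps $q_j$ to $\mu$. Apply it independently to the $s$ coordinates of the block to obtain $Y$, and let $\nu$ be the image of $\xi$. Convexity and data processing, applied to (8) and (9), give

$$
D_0+D_1\le26ws^2/n,\qquad\mathrm{TV}(\nu,\mu)\le2w\le K\tau. \tag{10}
$$

**Step 6: enough planted mass survives.** Let $U=\{x:q_j(x)>e^{13}\mu(x)\}$. The function $u\log u-u+1$ is nonnegative, and is at least $12u$ for $u>e^{13}$. Hence $\mathrm{KL}(q_j\Vert\mu)\ge12q_j(U)$. The set $U$ depends only on the prefix, so (7) yields

$$
\mathbb E\sigma(U)\le\mathbb E\xi(U)=\mathbb Eq_j(U)\le w/2 .
$$

Thus $\sigma(U^c)$ has mean at least $w/2$ and is at most $2w$. It is therefore at least $w/4$ with probability at least $1/8$. On that event,

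$$
\int a\,d\sigma\ge\frac{w}{8e^{13}}\ge\frac{K\tau}{32e^{13}}=34\tau .
$$

The definition of the channel gives $a\sigma\le\nu\le a\sigma+3\mu$. Since $\sigma$ is supported on $A\setminus A'$, on the same event we have

$$
(\nu-\mu)(A)-(\nu-\mu)(A')\ge\int a\,d\sigma-2\,d(A,A')\ge2\tau .
$$

Together with (10), this shows $\Pr(\nu\in\mathcal V_\tau)\ge1/8$. Lemma 3 and (3) now give

$$
\Lambda\le16+\frac{208ws^2}n\le16+\frac{104K}{C_0}\Lambda<\Lambda,
$$

a contradiction. ∎

### B.4 Chaining

Choose $j_*$ with $8\tau\le2^{-j_*}<16\tau$. Let $\mathcal N_0$ consist of one rule. For $1\le j\le j_*$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated subfamily. Give each member of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within distance $2^{1-j}$.

The children of one parent have pairwise distances in $[2^{-j},4\cdot2^{-j}]$. Applying Proposition 1 at each level and using (3) gives

$$
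H_j:=\log(2|\mathcal N_j|)\le C(j+n\tau^34^j).
$$

The difference between a child's indicator and its parent's is bounded by one and has second moment at most $2^{1-j}$. Bernstein's maximal inequality bounds the expected largest deviation of these differences by $C(\sqrt{2^{-j}H_j/n}+H_j/n)$. Summing over levels gives

$$
\mathbb E\max_{A\in\mathcal N_{j_*}}|\mu_n(A)-\mu(A)|\le\frac1{\sqrt n}+C\sum_{j=1}^{j_*}\Big(\sqrt{\frac{j2^{-j}}n}+\sqrt{\tau^32^j}+\frac jn+\tau^34^j\Big)\le C\tau .
$$

The last step uses $2^{j_*}\le1/(8\tau)$ and $n\ge\tau^{-2}$. The constant $C$ does not depend on $C_0$.

Every $A$ is within $16\tau$ of some $A'\in\mathcal N_{j_*}$, and their deviations differ by at most $M_n+16\tau$. Proposition 2 therefore gives $\Delta_n\le(C+K+16)\tau$. Taking $C_0$ large enough proves Theorem 2. ∎

## C Proofs of Corollary 1 and Theorem 1

**Amplification.** A majority vote over an odd number $R$ of independent runs reduces errors $\delta\le1/4$ to at most $(4\delta(1-\delta))^{R/2}\le\delta^{R/10}$. Thus 331 runs give errors at most $\frac12e^{-\Lambda}$, where $\Lambda=32\ell\ge32$.

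**Corollary 1.** Put $\tau=\varepsilon/C_0$, and let $s$ be the sample size of the amplified test. Since $\Delta_n>C_0\tau$, Theorem 2 forces $n<C_0(\tau s^2/\Lambda+\tau^{-2})$. For $n\ge2C_0\tau^{-2}$ this gives $s^2\ge n\Lambda/(2\varepsilon)$. ∎

**Theorem 1.** Choose $\tau=c\gamma$ with $K\tau\le\gamma$ and $C_0\tau\le\kappa\gamma/32$. Put $c_0=p(1-p)c$, and assume $N(c_0\gamma)$ is finite.

For a score law $\nu$, define two labeled laws, each with $L\sim\mathrm{Bern}(p)$. Under $Q^+$, correct answers have score law $\nu$ and errors have score law $\mu$. Under $Q^-$ these roles are exchanged. Both can be simulated from draws of $\nu$, and both equal $P_0$ if $\nu=\mu$.

Suppose $\nu\in\mathcal V_\tau$. Choose $A$ such that $b=\nu(A)-\mu(A)$ satisfies $\tau\le|b|\le\gamma$. If $b>0$, then under $Q^+$ the rule has coverage $\mu(A)+(1-p)b\ge\kappa$ and risk

$$
p-\frac{p(1-p)b}{\mu(A)+(1-p)b}\le p-c_0\gamma .
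$$

If $b<0$, then under $Q^-$ it has coverage $\mu(A)+pb\ge\kappa$ and risk

$$
p-\frac{p(1-p)|b|}{\mu(A)+pb}\le p-c_0\gamma .
$$

Thus at least one of the two laws is feasible at gap $c_0\gamma$.

Run the amplified optimal audit on both laws, and declare $\nu=\mu$ only if both runs reject. This test uses $s\le662N(c_0\gamma)$ observations and has errors at most $e^{-\Lambda}$. By Theorem 2 and Lemma 2, the IUT has power at least $1-\delta$ whenever

$$
n\ge C\Big(\frac{\gamma N(c_0\gamma)^2}{\ell}+\frac\ell{\gamma^2}\Big).
$$

Lemma 1(i) shows that the first term absorbs the second. ∎

## D The constructions

### D.1 Proof of Theorem 3

Put $\rho=(1-\kappa)/4$ and

$$
J=\lceil e^{\gamma^2x}\rceil,\qquad B=\lceil\gamma y\rceil,\qquad w=\frac{8(1+4/\sqrt{c_1})}{p(1-p)}\,\gamma .
$$

Take $\gamma_0$ small enough that $w\le\rho$. The score space has three parts:

- a uniform cube $R_1=\{0,1\}^J$ of mass $\rho$, with halves $V_j=\{b:b_j=1\}$;
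- a region $R_2$ of mass $w$, divided into $B$ equal cells;
- a core $F$, of mass $1-\rho-w\ge\kappa+2\rho$.

The menu contains $F\cup V_j\cup T$ for every $j$ and every union $T$ of cells of $R_2$.

**Lower bound for all audits.** Keep the score law and put $u=2\gamma/\rho$. Let $Q_j$ have risk $p-u$ on $V_j$, risk $p+u$ on $R_1\setminus V_j$, and risk $p$ elsewhere. For small $\gamma_0$ these are valid laws, and $F\cup V_j$ witnesses feasibility. Their centered likelihood ratios are orthogonal, with squared norms $O(\gamma^2)$. Lemma 1(ii) gives $N(c_0\gamma)\ge N(\gamma)\ge cx$.

**A matching audit.** Put $\eta=\kappa c_0\gamma$. We use the identity tester of Diakonikolas et al. (2018). It distinguishes a known law on $k$ categories from all laws at total variation distance at least $v$, with errors at most $\delta/3$, using $O((\sqrt{k\ell}+\ell)/v^2)$ observations.

Reject feasibility if all three of the following checks pass.

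1. For every $j$, the empirical mean of $\mathbf 1_{F\cup V_j}(S)(L-p)$ is at least $-\eta/4$.
2. The empirical mass of $R_2$ lies in $[w/2,3w/2]$.
3. The identity tester accepts the reference law of cell and loss on $R_2$, at distance $\eta/(4w)$.

A law $Q$ that is feasible at gap $c_0\gamma$ has a witness with $\mathbb E_Q[\mathbf 1_{F\cup V_j\cup T}(S)(L-p)]\le-\eta$. If $F\cup V_j$ contributes at most $-\eta/2$, the first check detects it. Otherwise $T$ contributes at most $-\eta/2$. In that case either $Q(R_2)>2w$, which the second check detects, or the conditional law on $R_2$ is at distance at least $\eta/(4w)$ from the reference.

The distance $\eta/(4w)$ is constant, and passing the second check guarantees $nw/2$ observations for the third. Hoeffding's and Chernoff's inequalities therefore give level $\delta$ and power $1-\delta$ with

$$
C\Big(\frac{\log J+\ell}{\gamma^2}+\frac{\sqrt{B\ell}+\ell}{w}\Big)\le C\big(x+\sqrt{y\ell/\gamma}\big)\le Cx
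$$

observations.

**Upper bound for the IUT.** Apply a maximal inequality to the $J$ sets $F\cup V_j$, and sum the standard deviations of the $B$ cell frequencies. This gives

$$
\Delta_n\le C\sqrt{\log(2J)/n}+\sqrt{wB/n}\le C\gamma\sqrt{y/n}.
$$

Lemma 2 yields $N_{\rm IUT}(\gamma)\le Cy$.

**Lower bound for EFC audits.** Lemma 1(i) excludes $n<c_1/\gamma^2$. Consider $c_1/\gamma^2\le n\le B/(40w)$, and put $G=nw(1-p)$. Let $\widehat T$ be the union of the cells of $R_2$ that contain no error.

For small $\gamma_0$, each of the following events has probability at least $0.9$:

- the core contains at least $\kappa n$ observations;
- $E_{F\cup V_1}-\alpha T_{F\cup V_1}\le n\gamma+4\sqrt n$;
- $R_2$ contains at least $G/2$ correct answers;
- at most $G/4$ of those correct answers share a cell with an error.

The first three follow from Chebyshev's inequality. The fourth follows from Markov's inequality, since the expected count is at most $Gnw/B\le G/40$.

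On their intersection, $\widehat A=F\cup V_1\cup\widehat T$ meets the empirical coverage floor. Since $\alpha\ge p/2$, it also satisfies

$$
E_{\widehat A}-\alpha T_{\widehat A}\le n\gamma(1+4/\sqrt{c_1})-pG/8=0 .
$$

Every EFC audit therefore has power at most $0.4$. Hence $N_{\rm EFC}(\gamma)\ge B/(40w)\ge cy$. ∎

### D.2 Proof of Theorem 4

Take a core $F$ of mass $1-\rho$, with $\rho$ as above. Outside the core, the score consists of a parameter $\vartheta\sim G$ and bits $b_1,\dots,b_J$ that are conditionally i.i.d. $\mathrm{Bern}(\vartheta)$. Rule $j$ accepts $F\cup\{b_j=1\}$. The joint membership law of any $t$ rules depends only on the first $t$ moments of $G$.

Put $v=\kappa\gamma/128$, and let $\lambda_0,\dots,\lambda_t$ be the Lagrange polynomials for the nodes $0,1/t,\dots,1$. Define

$$
G_0=(1-v)\delta_0+\frac vt\sum_{i=1}^t\delta_{i/t},\qquad
G_1=G_0+\frac12\Big(\delta_z-\sum_{i=0}^t\lambda_i(z)\delta_{i/t}\Big).
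$$

As $z\downarrow0$, we have $\lambda_0(z)\to1$ and $\lambda_i(z)\to0$ for $i\ge1$. Hence $G_1$ is a probability law for some $z\in(0,1/t)$ depending only on $t$ and $v$. Interpolation is exact in degree at most $t$, so the first $t$ moments of $G_0$ and $G_1$ agree. Both score spaces are finite and can be represented by partitions of the uniform interval $[0,1]$.

**The first menu.** Under $G_0$, the union of the sets $\{b_j=1\}$ has mass at most $v$. Thus $\Delta_n\le n^{-1/2}+2v$, and Lemma 2 gives $N_{\rm IUT}(\gamma)\le C\ell/\gamma^2$.

**The second menu.** Under $G_1$, the event $\Omega=\{S\notin F,\ \vartheta=z,\ L=0\}$ has probability $\rho(1-p)/2$. Obtain $Q_j$ from $P_0$ by setting $b_j=1$ on $\Omega$. Rule $j$ gains correct mass at least $\rho(1-p)/4$ and gains no error mass. Its risk falls by at least $p\rho(1-p)/4$, so $Q_j$ is feasible for small $\gamma_0$.

The centered likelihood ratios are $h_j=\mathbf 1_\Omega(b_j/z-1)$. They are orthogonal and satisfy $\|h_j\|^2\le1/z$. Lemma 1(ii) gives

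$$
N(\gamma)\ge\frac{\log(1+J)}{\log(1+1/z)}. \qquad∎
$$
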